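# Class-wise Selective Rationalization with Context: Optimal Generators and a Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise adversarial rationalization (CAR) extracts evidence for a class through a game between two generators and a discriminator. Chang, Zhang, Yu and Jaakkola analyzed the game for two classes, independent words, and generators that treat each word independently. They concluded that the optimal rationale is the part of the text that lies in a fixed list of informative words. We first characterize the optimal generators without these three restrictions. We then return to the bag-of-word model and determine the value of the game up to a constant factor. The answer is a square law: optimal rationales of $k$ words carry as much class-wise information as the best word list of expected length $k^2$. The law holds for every choice of word frequencies bounded away from one, with constants that do not depend on the vocabulary.

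## 1 Introduction

A rationale is a short excerpt that supports a prediction [9]. In CAR [3], a factual generator takes excerpts from texts of a given class, a counterfactual generator imitates it using texts of the other classes, and a discriminator tries to tell the two apart.

The main theorem of [3] describes optimal play in a two-class bag-of-word model. The counterfactual generator matches the frequency of each selected word as far as it can. Under an extra convexity assumption, the factual generator with length budget $\alpha$ uses the word list of greatest class-wise mutual information. Write $L(\alpha)$ for that information.

This analysis requires each word to be selected independently of the others, whereas the generators used in practice read the whole text. We remove the requirement and obtain two results.

Theorem 1 extends both parts of the theorem of [3] to arbitrary text distributions, arbitrary generators and any number of classes, without the extra convexity assumption. The multi-class case was left open in [3].

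Theorem 2, our main result, shows how much the guarantee improves. In the bag-of-word model, the value $V(k)$ of the game with rationales of at most $k$ words satisfies

$$\frac{L(B)}{1+CB/k^2}\ \le\ V(k)\ \le\ \Big(1+\frac{Ck^2}{B}\Big)L(B)\qquad\text{for all }k,B\ge1.$$

Thus the guarantee $L(k)$ becomes $\Theta(L(k^2))$, which can be larger by a factor of order $k$, and no generator does better.

## 2 Related Work

Three lines of work are relevant. The first concerns guarantees for rationales. Yu *et al.* [16] identified degeneration, in which uninformative words are used to encode the label. The closest successor to the theory of [3] is by Wäldchen *et al.* [15], who allow dependent features and context in a related two-class game. They bound feature precision in terms of measured completeness, soundness and a correlation parameter. Their bounds apply to suboptimal players, but do not determine the optimal generators or the information attainable at a given length.

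The second is persuasion with verifiable evidence. Glazer and Rubinstein [7] and Sher [12] showed that a listener's optimal rule can be sustained in equilibrium. Theorem 1(2) is a version of this principle for CAR, and Theorem 1(1) adapts Fujishige's lexicographically optimal base of a polymatroid [6]. We give direct proofs, but these two ideas belong to those authors. Disclosing one signal according to a priority order goes back to Fishman and Hagerty [5].

The third concerns short certificates. Set-size protocols [8] and approximate lower bound arguments [2] certify that a set is large by exhibiting a few hashed elements. Our generator combines this idea with size estimation by exponential minima [4]. Talagrand's random monotone formulas [13] already pair width $\sqrt N$ with $N$ variables. Our upper bound uses the random-order argument of Paturi, Pudlák and Zane [10], which was applied to average sensitivity in [14, 1, 11]. To our knowledge, the two-sided comparison in Theorem 2 is new.

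## 3 Class-wise Rationalization with Context

### 3.1 Problem Formulation

Let $X$ be a random text with finite support and let $Y$ be its label, with any number of classes. Fix a class $t$ with probability $\pi\in(0,1)$. Let $P$ and $Q$ be the laws of $X$ given $Y=t$ and given $Y\ne t$.

Each text $x$ has a finite nonempty set $\mathcal R(x)$ of admissible rationales. These sets are arbitrary, so they can express word order, length caps and continuity. A *generator* $g$ is a randomized map with $g(x)\in\mathcal R(x)$. Its output laws are denoted by $gP$ and $gQ$. We use the conventions $0/0=0$ and $0\cdot\infty=0$.

In the *bag-of-word model*, a text is a subset of a vocabulary. Words occur independently, with probabilities $P_i$ under $P$ and $Q_i$ under $Q$. We call $i$ a *class-$t$ word* if $P_i>Q_i$.

### 3.2 The CAR Game

Let $p=g^fP$ and $q=g^cQ$ be the laws of the factual and counterfactual rationales. The discriminator that minimizes cross-entropy outputs $d(p(z),q(z))$, where

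$$d(a,b)=\frac{\pi a}{\pi a+(1-\pi)b}.\tag{1}$$

The generators receive $\mathbb E_p[h_0(d)]$ and $\mathbb E_q[h_1(d)]$, for increasing functions $h_0,h_1$. Put

$$F_0(a,b)=a\,[h_0(d(a,b))-h_0(\pi)],\qquad F_1(a,b)=-b\,h_1(d(a,b)).\tag{2}$$

The standing condition of [3] says that $F_0$ is convex in $a$ and $F_1$ is convex in $b$. By homogeneity, both are jointly convex. We take them to be continuous on $[0,\infty)^2$. This covers both choices in [3]: the logarithmic payoffs $h_0(d)=\log d$, $h_1(d)=-\log(1-d)$, and the linear payoffs $h_0(d)=h_1(d)=d$.

Up to a constant, the factual payoff is the $f$-divergence

$$D(p,q)=\sum_zF_0(p(z),q(z)),\qquad f(r)=F_0(r,1).$$

The *value* of a factual generator is $W(p)=\min_{g^c}D(p,g^cQ)$. Theorem 1 shows that this is its payoff against an optimal counterfactual generator, although the game is not zero-sum.

When one generator $g$ is applied to texts of all classes, $D(gP,gQ)$ is the *class-wise mutual information* of its output. For a word list $\mathcal I$ and $g(x)=x\cap\mathcal I$, we write it as $D(P_{\mathcal I},Q_{\mathcal I})$. The optimum described in [3] is

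$$L(B)=\max\Big\{D(P_{\mathcal I},Q_{\mathcal I}):\ \mathcal I\text{ consists of class-}t\text{ words},\ \sum_{i\in\mathcal I}P_i\le B\Big\}.\tag{3}$$

### 3.3 How Does Context Help?

We begin with an informal example. Take $N$ words with $P_i=1/2$ and $Q_i=1/2-1/(4\sqrt N)$. The classes differ by a constant number of standard deviations in total word count. A fixed list needs order $N$ words to detect this.

Now rank all $k$-tuples of words at random, and let the generator show the best-ranked tuple in its text. A text with $m$ words contains $m^k$ tuples, so the rank estimates $m$ with relative error of order $1/k$. The opponent cannot inflate this estimate, since it can show only tuples that it has. The classes differ in $m$ by a relative amount of order $1/\sqrt N$, so order $\sqrt N$ words suffice.

### 3.4 Information-theoretic Analysis

For a set $\mathcal S$ of rationales, define the counterfactual upper bound

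$$U(\mathcal S)=Q\{x:\mathcal R(x)\cap\mathcal S\ne\emptyset\}.$$

Call a generator $g$ *candid* if, on every text $x$, it selects only rationales that maximize $\Pr(Y=t\mid g(X)=z)$ over $z\in\mathcal R(x)$. Rationales that are never selected are assigned posterior zero.

**Theorem 1.** *For every text distribution, every family $\mathcal R$ and any number of classes:*

**(1)** *Given any factual law $p$, one counterfactual generator is optimal for every $h_1$ and attains $W(p)$ for every $h_0$. On the support of $p$, its law is*

$$q^*(z)=p(z)\ \min_{z\in\mathcal S\subseteq\operatorname{supp}p}\ \ \max_{\mathcal T\subseteq\mathcal S\setminus\{z\}}\ \frac{U(\mathcal S)-U(\mathcal T)}{p(\mathcal S)-p(\mathcal T)}.\tag{4}$$

*If $F_1(\cdot,1)$ is strictly convex, every optimal counterfactual generator satisfies (4).*

**(2)** *The optimal value is the largest class-wise mutual information of a candid generator:*

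$$\max_{g^f}W(g^fP)=\max_{g\text{ candid}}D(gP,gQ).\tag{5}$$

*Every maximizer on the right is both an optimal factual generator and an optimal counterfactual response to itself.*

**(3)** *Under a feasible additional budget $\mathbb E_p|Z|\le\alpha$, some optimal factual generator is deterministic on all texts but at most one. On that text it mixes two rationales.*

The proof is in appendix A.1. For independent words and independent selection, (4) recovers the rule $q_i=\min\{p_i,Q_i\}$ of [3], now optimal among all generators. In (5), candor takes the place of the condition $P_i>Q_i$. Part (2) also shows that, under per-text constraints, the two generators can be the same function and need not see the label.

We now turn to the bag-of-word model. Let $V(k)$ be the optimal value when $\mathcal R(x)=\{z\subseteq x:|z|\le k\}$. Let $V_{\rm avg}(\alpha)$ be the optimal value when all subsets are admissible and $\mathbb E_p|Z|\le\alpha$, which is the sparsity constraint of [3]. We assume

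$$f\in C^2(0,\infty),\qquad f''(1)>0,\qquad f''(r)\le Kr^{-3/2}\ \text{ for some constant }K.\tag{6}$$

Both payoffs qualify. With $m=\pi r+1-\pi$, the logarithmic payoff has $f''=(1-\pi)^2/(rm^2)$ and the linear payoff has $f''=2\pi(1-\pi)^2/m^3$.

**Theorem 2 (Square law).** *Assume (6). In the bag-of-word model, suppose that $0<P_i,Q_i<1$ for all words and that $P_i\le1-\gamma$ for class-$t$ words, where $\gamma>0$. There is a constant $C$, depending only on $h_0$, $\pi$ and $\gamma$, such that for all integers $k\ge1$ and reals $\alpha,B\ge1$:*

**(1)** *Under a length cap,*

$$\frac{L(B)}{1+CB/k^2}\le V(k)\le\Big(1+\frac{Ck^2}{B}\Big)L(B).\tag{7}$$

*In particular, $V(k)=\Theta(L(k^2))$.*

**(2)** *Under an expected-length budget,*

$$\frac{L(B)}{1+CB/\alpha^2}\le V_{\rm avg}(\alpha)\le L(B)+C\Big(\frac{\alpha^2}{B}\Big)^{1/5}.\tag{8}$$

**(3)** *Every factual generator with a product output law and expected length at most $\alpha$ has value at most $CL(\alpha)$.*

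The proof is in appendix A.2. By (7), $O(\sqrt{B/\eta})$ words retain a $1-\eta$ fraction of the information in any list of expected length $B$. Conversely, a list of expected length $O(k^2/\eta)$ attains a $1-\eta$ fraction of $V(k)$. In the example of section 3.3 with $N=k^2$, independent selection with budget $k$ has optimal value $\Theta(1/k)$, while $V(k)=\Theta(1)$.

### 3.5 When Does Degeneration Occur?

It is argued in [3] that CAR has no use for uninformative words such as punctuation. With context, this depends on the form of the sparsity constraint.

**Proposition 3.** *Let texts be sets of words, possibly dependent, and cap rationales at $k$ words. Suppose that $X\cap\mathcal J$ is independent of $X\setminus\mathcal J$ under both $P$ and $Q$. Suppose also that $X\cap\mathcal J$ is stochastically at least as large, in the inclusion order, under $Q$ as under $P$. Then some optimal factual generator never selects a word of $\mathcal J$.*

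The proof is in appendix A.3. The statement fails under an expected-length budget. Take two independent words with $(P_1,Q_1)=(1/2,1/4)$ and $P_2=Q_2=1/4$, and let $\alpha=1/4$. A generator that avoids word 2 selects word 1 with probability at most $1/4$. It can be matched exactly, so its value is zero.

Now select $\{1,2\}$ when both words occur, and nothing otherwise. This meets the budget. The pair is shown with probability $1/8$, while the opponent can reach only $1/16$, so the value is positive under (6). Hence every optimal generator sometimes selects the uninformative word.

## 4 Generator Design

We describe the generator behind the lower bound in (7).

**Weights:** Fix a list $\mathcal I$ of class-$t$ words, and set

$$w_i=\log\frac{P_i(1-Q_i)}{Q_i(1-P_i)}>0,\qquad S(x)=\sum_{i\in x\cap\mathcal I}w_i,\qquad c=\sum_{i\in\mathcal I}\log\frac{1-Q_i}{1-P_i}.$$

The likelihood ratio $P_{\mathcal I}/Q_{\mathcal I}$ equals $e^{S-c}$.

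**Selection:** For each tuple $\tau\in\mathcal I^k$, with repetitions allowed, draw an independent standard exponential variable $\xi_\tau$. These variables are drawn once and are known to all players. Define

$$\hat S(x)=\max_{\tau\in(x\cap\mathcal I)^k}\Big(\frac{w_{\tau_1}\cdots w_{\tau_k}}{\xi_\tau}\Big)^{1/k},\tag{9}$$

with $\hat S(x)=0$ if $x\cap\mathcal I=\emptyset$. The generator selects the words of a maximizing tuple.

**Properties:** A tuple has at most $k$ distinct words, so $\hat S(x)=\max_{z\subseteq x,\,|z|\le k}\hat S(z)$. Moreover, $\hat S(x)^{-k}$ is a minimum of independent exponentials whose rates sum to $S(x)^k$. Hence, for each fixed $x$,

$$\Pr(\hat S(x)\le y)=\exp\big(-(S(x)/y)^k\big),\qquad y>0.\tag{10}$$

## 5 Conclusion

We characterized optimal play in CAR for general distributions and any number of classes. For independent words, we showed that context reduces the length needed for a given amount of class-wise information to its square root, and no further. The upper bound is multiplicative under a length cap and only additive under an expected-length budget. The results concern optimal generators; whether training finds them, and whether people find their output readable, are separate questions.

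## A Proofs and Further Discussion

### A.1 Proof of Theorem 1

Let $F$ be continuous, convex and positively homogeneous on $[0,\infty)^2$, and put $D_F(p,q)=\sum_zF(p(z),q(z))$. Let $u(r)$ be the right derivative of $F(r,1)$ and let $v(r)=ru(r)-F(r,1)$. Extend both to $[0,\infty]$ by limits. They are nondecreasing, and $u(\infty)=F(1,0)$ and $v(0)=-F(0,1)$ are finite. The standard tangent inequality reads

$$F(a,b)\ge a\,u(r)-b\,v(r),\qquad r\in[0,\infty].\tag{11}$$

Equality holds on the *ray of ratio $r$*, that is, when $a/b=r$ or $a=b=0$. If $F(\cdot,1)$ is strictly convex, equality holds only there, and $u$ and $v$ are strictly increasing.

A *score* is a map $s$ from rationales to $[0,\infty]$. Put $\bar s(x)=\max_{z\in\mathcal R(x)}s(z)$. A generator is *$s$-greedy* if it always attains this maximum. Thus $g$ is candid exactly when it is greedy for $gP/gQ$.

**Lemma 1.1.** *For every $p$, every score $s$ and every $q=g^cQ$,*

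$$D_F(p,q)\ \ge\ \mathbb E_p[u(s)]-\mathbb E_q[v(s)]\ \ge\ \mathbb E_p[u(s)]-\mathbb E_Q[v(\bar s)].\tag{12}$$

*If $g^c$ is greedy for $s=p/q$, both inequalities are equalities, and $g^c$ minimizes $D_F(p,\cdot)$ for every $F$.*

*Proof.* Sum (11) over $z$, then use that $v$ is nondecreasing. The equality case is immediate. Minimality follows because, for fixed $s$, the last expression does not depend on the generator. □

**Proof of part (1).** Let $\mathcal Z_+=\operatorname{supp}p$. Among counterfactual generators that select from $\mathcal Z_+$ whenever possible, choose one that minimizes $\sum_{z\in\mathcal Z_+}q(z)^2/p(z)$. Put $\rho=q/p$ on $\mathcal Z_+$.

On a text with $Q(x)>0$ and $\mathcal R(x)\cap\mathcal Z_+\ne\emptyset$, the generator selects only minimizers of $\rho$ in this set. Otherwise, shifting a little mass would lower the objective. After changing it on $Q$-null texts, the generator is therefore greedy for $p/q$. Lemma 1.1 shows that it minimizes both $D_{F_1}$ and $D_{F_0}$. In the strictly convex case, any other minimizer of $D_{F_1}$ gives equality in (11) for the same score, so it agrees with $q$ on $\mathcal Z_+$.

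It remains to prove (4). We have $q(\mathcal S)\le U(\mathcal S)$ for all $\mathcal S$. By greediness, equality holds for the sets $\{\rho\le\lambda\}$ and $\{\rho<\lambda\}$. For $\mathcal S=\{\rho\le\rho(z)\}$ and any $\mathcal T\subseteq\mathcal S\setminus\{z\}$,

$$U(\mathcal S)-U(\mathcal T)\le q(\mathcal S\setminus\mathcal T)\le\rho(z)\,p(\mathcal S\setminus\mathcal T).$$

Conversely, given $\mathcal S\ni z$, put $\mathcal L=\{\rho<\rho(z)\}$ and $\mathcal T=\mathcal S\cap\mathcal L$. The coverage function $U$ is submodular, so

$$U(\mathcal S)-U(\mathcal T)\ge U(\mathcal S\cup\mathcal L)-U(\mathcal L)\ge q(\mathcal S\setminus\mathcal L)\ge\rho(z)\,p(\mathcal S\setminus\mathcal T).\qquad\square$$

From now on, $u$ and $v$ are those of $F_0$. Part (1) and Lemma 1.1 give $W(p)=\max_s\{\mathbb E_p[u(s)]-\mathbb E_Q[v(\bar s)]\}$. Maximizing over the factual generator, we obtain

$$V:=\max_{g^f}W(g^fP)=\max_s\Phi(s),\qquad\Phi(s)=\mathbb E_P[u(\bar s)]-\mathbb E_Q[v(\bar s)].\tag{13}$$

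Every $s$-greedy factual generator has value at least $\Phi(s)$.

**Proof of part (2).** By Lemma 1.1, a candid $g$ is an optimal response to itself. Hence $D(gP,gQ)=W(gP)\le V$. We must find a candid generator that attains $V$.

Suppose first that $f$ is strictly convex, and let $s$ maximize $\Phi$. If $g$ is $s$-greedy and $g'$ attains $W(gP)$, then (12) gives

$$V\ge D(gP,g'Q)\ge\Phi(s)=V.$$

Equality in (12) forces each pair $(gP(z),g'Q(z))$ onto the ray of ratio $s(z)$. It also forces $g'$ to be $s$-greedy, after a change on $Q$-null texts.

Iterate $g_{n+1}=g_n'$ from any $s$-greedy $g_1$, and let $g$ be a limit point of the averages $(g_1+\dots+g_n)/n$. Shifting the indices by one changes the average by $O(1/n)$. Since rays are closed and convex, $(gP(z),gQ(z))$ lies on the ray of ratio $s(z)$ for every $z$. Thus $gP/gQ$ equals $s$ on the rationales that $g$ selects, and equals $0\le s$ elsewhere. As $g$ is $s$-greedy, it is candid, and $D(gP,gQ)=\Phi(s)=V$.

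For general $f$, apply this argument to $F_0(a,b)-\delta\sqrt{ab}$. This changes every divergence by at most $\delta$ and does not affect the definition of candor. The set of candid generators is compact: under limits, the posteriors of selected rationales converge, and unselected rationales have posterior zero. Let $\delta\to0$. □

**Proof of part (3).** The function $W$ is continuous and convex, being a partial minimum of a continuous, jointly convex function over a polytope. The feasible factual generators form a product of simplices intersected with one half-space. The maximum is attained at an extreme point of this set, which is a vertex of the product or lies on one of its edges. Such generators have the stated form. □

### A.2 Proof of Theorem 2

Below, $C$ denotes constants that depend only on $h_0,\pi,\gamma$. Let $A(p,q)=\sum_z\sqrt{p(z)q(z)}$ be the Hellinger affinity. For densities, the sums in $A$ and $D$ become integrals.

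**Lemma 2.1.** *If $(p',q')$ is obtained from $(p,q)$ by applying a common map, then*

$$D(p,q)-D(p',q')\le4K\,[A(p',q')-A(p,q)].\tag{14}$$

*Moreover, there is $\kappa>0$, depending only on $f$, such that*

$$\kappa\,(1-A(p,q))\le D(p,q)\le4K(1-A(p,q)).\tag{15}$$

*Proof.* By (6), the function $-4K\sqrt r-f(r)$ is convex, and (14) is its data-processing inequality. A constant map gives the upper bound in (15). Convexity, $f(1)=0$ and $f''(1)>0$ give, for some $\kappa>0$,

$$f(r)-f'(1)(r-1)\ge\tfrac\kappa2\min\{|r-1|,|r-1|^2\}\ge\tfrac\kappa2(\sqrt r-1)^2.$$

This implies the lower bound. □

Put $a_i=-\log(1-P_i)$ and $b_i=-\log(1-Q_i)$. Let $A_i$ be the affinity of the two Bernoulli laws of word $i$, and let $J_i=-\log A_i$. For class-$t$ words,

$$J_i\ge1-A_i\ge\frac{(P_i-Q_i)^2}{8P_i},\qquad P_i-Q_i\ge\gamma(a_i-b_i).\tag{16}$$

The first bound uses $1-A_i\ge\frac12(\sqrt{P_i}-\sqrt{Q_i})^2$, and the second uses $e^{-b_i}-e^{-a_i}\ge e^{-a_i}(a_i-b_i)$.

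The *mass* of a list $\mathcal I$ is $\sum_{i\in\mathcal I}P_i$. Write $D_{\mathcal I}=D(P_{\mathcal I},Q_{\mathcal I})$ and $J=\sum_{i\in\mathcal I}J_i$. Affinity is multiplicative over independent words, so

$$Je^{-J}\le1-e^{-J}\le D_{\mathcal I}/\kappa.\tag{17}$$

We first bound the information lost by the generator of section 4.

**Lemma 2.2.** *Let $\mathcal I$ be a list of class-$t$ words with mass at most $B$, where $B\ge1$. If $k\ge8$ and $c\le k/2$, then*

$$V(k)\ge D_{\mathcal I}-C\frac B{k^2}(1-e^{-J}).$$

*Proof.* Use the random score $s(z)=\exp(\min\{\hat S(z),k\}-c)$. By section 4, $\bar s(x)$ is given by the same formula with $x$ in place of $z$. By (13), $V(k)\ge\mathbb E_\xi\Phi(s)$. Only the words of $\mathcal I$ matter, so in this proof we write $P,Q$ for $P_{\mathcal I},Q_{\mathcal I}$.

*The loss on one text.* Fix $x$, write $S=S(x)$, and define

$$\ell_x(y)=F_0(P(x),Q(x))-P(x)u(e^{y-c})+Q(x)v(e^{y-c}).$$

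Then $D_{\mathcal I}-\Phi(s)=\sum_x\ell_x(\min\{\hat S(x),k\})$ and $\ell_x(S)=0$. With $r=e^{y-c}$, condition (6) gives

$$|\ell_x'(y)|=rf''(r)\,|rQ(x)-P(x)|\le2K\sqrt{P(x)Q(x)}\,\sinh\frac{|y-S|}2.$$

Let $\varepsilon(y)$ be the probability that $y$ lies between $S$ and $\hat S(x)$. We integrate the derivative, use $\sinh\delta\le\delta e^\delta$ for $y\le k$, and treat $y>k$ separately:

$$\mathbb E_\xi\,\ell_x(\min\{\hat S,k\})\le4K\sqrt{P(x)Q(x)}\left[\int_0^k\frac{|y-S|}4e^{|y-S|/2}\varepsilon(y)\,dy+\mathbf 1_{S>k}\,e^{(S-k)/2}\right].\tag{18}$$

If $S=0$ the loss is zero, so let $S>0$. For $y<S$ and $y\le k$, equation (10) and Bernoulli's inequality give $\varepsilon(y)\le e^{-k(S-y)/y}$. Hence $e^{(S-y)/2}\varepsilon(y)\le e^{-k(S-y)/(2S)}$, and this range contributes at most $S^2/k^2$ to the integral.

For $S<y\le k$, we have $\varepsilon(y)\le(S/y)^k$ and $e^{(y-S)/2}\le e^{k(1-S/y)/2}\le(y/S)^{k/2}$. This range contributes at most

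$$\frac14\int_S^\infty(y-S)(S/y)^{k/2}\,dy=\frac{S^2}{(k-2)(k-4)}\le\frac{3S^2}{k^2}.$$

The integral in (18) is therefore at most $4S^2/k^2$.

*Summing the first term.* The law $M=e^J\sqrt{PQ}$ is a product law. Its word probabilities are $M_i=\sqrt{P_iQ_i}/A_i\le P_i$. Direct calculation gives

$$1-A_i^2=\Big(\sqrt{P_i(1-Q_i)}-\sqrt{Q_i(1-P_i)}\Big)^2=4A_i^2M_i(1-M_i)\sinh^2\frac{w_i}4.$$

Since $A_i\ge\gamma$, $1-M_i\ge\gamma$ and $1-A_i^2\le2J_i$, we get $M_iw_i^2\le8\gamma^{-3}J_i$. By Cauchy–Schwarz,

$$\mathbb E_M[S^2]\le\sum_iM_iw_i^2+\Big(\sum_iM_iw_i\Big)^2\le8\gamma^{-3}(1+B)J.$$

Thus $\sum_x\sqrt{PQ}\,S^2=e^{-J}\mathbb E_M[S^2]\le CB(1-e^{-J})$.

*Summing the second term.* We have

$$\sum_{x:\,S>k}\sqrt{PQ}\,e^{(S-k)/2}=e^{(c-k)/2}P(S>k)\le e^{-k/4}P(S>k).$$

On $\{S>k\}$ we have $P/Q\ge e^{k/2}\ge4$, so $P\le4(\sqrt P-\sqrt Q)^2$. Hence $P(S>k)\le8(1-e^{-J})$. Since $e^{-k/4}\le32/k^2$, the lemma follows. □

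**Proof of the lower bound in (7).** We first remove the restriction on $c$. Let $k\ge k_0:=\max\{8,4\log(1/\gamma)\}$, let $\mathcal I$ attain $L(B)$, and suppose that $c>k/2$. Each word contributes $a_i-b_i\le k/4$ to $c$. Some sublist $\mathcal I'$ therefore has $c'\in[k/4,k/2]$.

By (16) and Cauchy–Schwarz, $(c')^2\le8BJ'/\gamma^2$. Hence $e^{-J'}\le1/J'\le CB/k^2$. By (14),

$$D_{\mathcal I}-D_{\mathcal I'}\le4K(e^{-J'}-e^{-J})\le4Ke^{-J'}(1-e^{-J})\le C\frac B{k^2}(1-e^{-J}).$$

Apply Lemma 2.2 to $\mathcal I'$, or to $\mathcal I$ itself if $c\le k/2$. With (17), this gives

$$V(k)\ge(1-C_1B/k^2)\,L(B).\tag{19}$$

Taking $C_1\ge k_0^2$ makes (19) hold for all $k,B\ge1$. It implies the lower bound in (7) when $B\le k^2/(2C_1)$.

Next we show that $L(1)\le CV(1)$. Order a list of mass at most 1 by decreasing $P_i/Q_i$. Let $g$ select the first listed word that is present, or nothing if there is none. The likelihood ratio of output $i$ is

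$$\frac{P_i}{Q_i}\prod_{j<i}\frac{1-P_j}{1-Q_j}.$$

This decreases with $i$, and the empty output has a smaller ratio still. So $g$ is candid. Put $\sigma_i=\prod_{j<i}\sqrt{(1-P_j)(1-Q_j)}$, which is at least $e^{-1/\gamma}$. A telescoping sum gives

$$1-A(gP,gQ)=\sum_i\sigma_i(1-A_i)\ge e^{-1/\gamma}\Big(1-\prod_iA_i\Big).$$

The claim follows from (5) and (15).

Finally, let $B>k^2/(2C_1)$ and put $B'=\max\{1,k^2/(2C_1)\}\le B$. By (13), $V(k)$ is nondecreasing in $k$, since a score can be extended by zero. The two preceding bounds therefore give $L(B')\le CV(k)$.

A list of mass at most $B$ splits greedily into at most $3B/B'$ lists of mass at most $B'$. The quantity $1-A$ is subadditive over independent blocks. By (15),

$$L(B)\le C(B/B')\,L(B')\le C(B/k^2)\,V(k).\qquad\square$$

For the upper bound we need a weighted form of the argument of [10].

**Lemma 2.3.** *Let $\mathcal E$ be the event that a text contains no member of a given family of sets, each of size at most $k$. If $r\ge1$ and $a_i\le rb_i$ for all $i$, then $P(\mathcal E)\ge Q(\mathcal E)^{r^k}$.*

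*Proof.* We may assume that the family does not contain $\emptyset$. Let $\mu_\lambda$ be the product law in which word $i$ is absent with probability $e^{-\lambda_i}$. Put $H(\lambda)=-\log\mu_\lambda(\mathcal E)$.

Call $i$ *blocked* in $x\in\mathcal E$ if $x\cup\{i\}\notin\mathcal E$. Let $\beta(x)$ be the sum of $\lambda_i$ over the blocked words. Conditioning on the other words shows that $\partial_i\mu_\lambda(\mathcal E)=-\mu_\lambda(\mathcal E\text{ holds and }i\text{ is blocked})$. Hence

$$\sum_i\lambda_i\partial_iH=\mathbb E[\beta(X)\mid\mathcal E].$$

Now build a text by visiting the words in a uniformly random order $\sigma$. If adding word $i$ would complete a member of the family, omit it and call the omission *forced*. Otherwise include it with probability $1-e^{-\lambda_i}$. Given $\sigma$, the outcome is $x\in\mathcal E$ with probability $\mu_\lambda(x)e^{\beta_\sigma(x)}$, where $\beta_\sigma(x)$ is the sum of $\lambda_i$ over the forced omissions.

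A blocked word is forced whenever it comes last in a set that blocks it. Therefore $\mathbb E_\sigma\beta_\sigma(x)\ge\beta(x)/k$. By Jensen's inequality,

$$1=e^{-H}\,\mathbb E\big[e^{\beta_\sigma(X)}\mid\mathcal E\big]\ge\exp\Big(-H+\frac1k\sum_i\lambda_i\partial_iH\Big).$$

Thus $\sum_i\lambda_i\partial_iH\le kH$, which integrates to $H(rb)\le r^kH(b)$. Since $H$ is nondecreasing in each coordinate, $H(a)\le H(rb)$. □

**Proof of the upper bound in (7).** Order the class-$t$ words by decreasing $a_i/b_i$, and let $\mathcal I$ be the longest prefix of mass at most $B$. Let $r$ be the ratio of the first omitted word, or $r=1$ if none is omitted. Every word outside $\mathcal I$ has $a_i\le rb_i$. Put $\theta=r^k$, and let $\nu_\theta$ be the law on $(0,1)$ with distribution function $\omega^\theta$.

Fix a score $s$ and condition on $X\cap\mathcal I=x_{\mathcal I}$. Each event $\{\bar s\le y\}$ is then an event of the kind in Lemma 2.3, on the remaining words. The conditional distribution functions of $\bar s$ therefore satisfy $G_P\ge G_Q^\theta$.

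Let $\phi(x_{\mathcal I},\cdot)$ be the quantile function of $G_Q$. Under $\nu_1$ it has distribution function $G_Q$. Under $\nu_\theta$ it has distribution function $G_Q^\theta$, so it stochastically dominates the conditional law of $\bar s$ under $P$. Since $u$ is nondecreasing, (11) gives

$$\Phi(s)\le\mathbb E_{P_{\mathcal I}\otimes\nu_\theta}[u(\phi)]-\mathbb E_{Q_{\mathcal I}\otimes\nu_1}[v(\phi)]\le D(P_{\mathcal I}\otimes\nu_\theta,\ Q_{\mathcal I}\otimes\nu_1).$$

Put $\epsilon=1-1/r$. We have $A(\nu_\theta,\nu_1)=2\sqrt\theta/(1+\theta)=1/\cosh(\frac k2\log r)$, so

$$1-A(\nu_\theta,\nu_1)\le k^2\min\{1,\log r\}^2\le4k^2\epsilon^2.$$

Apply (14) to the map that drops the second coordinate. With (13), this yields

$$V(k)\le D_{\mathcal I}+16Ke^{-J}k^2\epsilon^2.\tag{20}$$

If $r=1$ we are done. Otherwise the mass of $\mathcal I$ exceeds $B-(1-\gamma)\ge\gamma B$. Each $i\in\mathcal I$ has $a_i-b_i\ge\epsilon a_i\ge\epsilon P_i$, so (16) gives $J\ge\gamma^3\epsilon^2B/8$. Substituting into (20) and using (17),

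$$V(k)\le D_{\mathcal I}+C\frac{k^2}BJe^{-J}\le\Big(1+\frac{Ck^2}B\Big)L(B).\qquad\square$$

**Proof of part (2).** Take an optimal score for the cap $k=\lfloor\alpha\rfloor$ and extend it by zero to longer rationales. This leaves $\bar s$ unchanged, and some greedy generator uses at most $k$ words. By (12), $V_{\rm avg}(\alpha)\ge V(k)$. As $k\ge\alpha/2$, the lower bound follows from (7).

For the upper bound, let $p$ meet the budget and let $k$ be any positive integer. Obtain $p'$ by replacing every rationale longer than $k$ with $\emptyset$. This moves mass at most $\alpha/k$. Let $q'$ be the response to $p'$ given by Theorem 1(1) in the capped game. The replacement leaves $q'$ unchanged, so (14) gives

$$W(p)\le D(p,q')\le D(p',q')+4K\Big(\sqrt{p'(\emptyset)}-\sqrt{p(\emptyset)}\Big)\le V(k)+4K\sqrt{\alpha/k}.$$

Now use (7) and $L(B)\le4K$, with $k=\lceil\alpha^{1/5}B^{2/5}\rceil$. □

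**Proof of part (3).** Let the word probabilities of $p$ be $p_i\le P_i$, with $\sum_ip_i\le\alpha$. Let $q$ be the product law with $q_i=\min\{p_i,Q_i\}$, and put $\delta_i=\max\{0,1-Q_i/P_i\}$. Then

$$1-A(p,q)\le\sum_{i:\,p_i>Q_i}\frac{(p_i-Q_i)^2}{2p_i(1-p_i)}\le\frac1{2\gamma}\sum_ip_i\delta_i^2.$$

The last sum is maximized by filling the budget in decreasing order of $\delta_i$. This uses a prefix of the class-$t$ words and part of one more word. The prefix and the extra word are each a list of mass at most $\alpha$. For one of these two lists, (16) gives $\sum_ip_i\delta_i^2\le16J$. By (15),

$$W(p)\le C\min\{1,J\}\le CL(\alpha).\qquad\square$$

### A.3 Proof of Proposition 3

Let $s$ maximize $\Phi$. The function $\bar s$ is nondecreasing under inclusion. Replacing the $Q$-law of $X\cap\mathcal J$ by its $P$-law therefore cannot increase $\mathbb E_Q[v(\bar s)]$. By independence and averaging, some fixed $y\subseteq\mathcal J$ satisfies

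$$\mathbb E_P\big[u(\bar s((X\setminus\mathcal J)\cup y))\big]-\mathbb E_Q\big[v(\bar s((X\setminus\mathcal J)\cup y))\big]\ge\Phi(s).$$

For $z$ disjoint from $\mathcal J$, set $s'(z)=\max\{s(z\cup y'):y'\subseteq y,\ |z\cup y'|\le k\}$. Set $s'(z)=0$ otherwise. Then $\overline{s'}(x)=\bar s((x\setminus\mathcal J)\cup y)$, so $s'$ also maximizes $\Phi$. It has a greedy generator that avoids $\mathcal J$, and this generator is optimal. □

### A.4 Remarks on the Assumptions

**Independent selection.** Let $p$ and $Q$ be product laws. Let the opponent keep each present word independently with probability $\min\{1,p_i/Q_i\}$, so that $q_i=\min\{p_i,Q_i\}$. Words with $p_i\le Q_i$ do not affect $p/q$ on the support of $p$. Every other word raises $p/q$ and is always kept. This generator is greedy for $p/q$, so it is optimal by Lemma 1.1.

**The extra assumption in [3].** Part (2) of the theorem in [3] assumes that the factual payoff is jointly convex in the word probabilities $p_i$. This can fail for both standard payoffs. Take $N$ words with $P_i=1/2$ and $Q_i=0$, and set every $p_i=y$. The payoff is $h_0(\pi)$ at $y=0$, and it tends to $h_0(1)$ as $N\to\infty$ at both $y=1/4$ and $y=1/2$. Our proofs do not rely on that assumption or on that theorem.

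**The bound on word frequencies.** The constant in (7) must depend on $\gamma$. Take $N\ge3$ words with $P_i=1-1/N$ and $Q_i=1-2/N$. Then $J_i=\Theta(1/N)$, so $L(N)=\Theta(1)$.

A $Q$-text is obtained from a $P$-text by deleting each word with probability $1/(N-1)$. The opponent can sample this $P$-text conditionally on its own text, run the factual generator, and discard the words it lacks. This gives $q\ge(1-k/(N-1))\,p$. By (15), $V(k)\le4Kk/(N-1)$, which tends to zero when $N=k^2\to\infty$.
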